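# THE UNIMPROVABLE REMAINDER IN EPSILON-DOMINATION OF LOCAL SHRINKAGE ESTIMATORS OF NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Serdobolskii [1, Ch. 6] improves the sample mean by shifting each component along the logarithmic derivative of a kernel density estimator. He compares the result with the best component-wise estimator, uniformly over all populations. That comparison cannot be uniform (Remark 1). His correction, however, has a special property: apart from the tails of the kernel, it depends only on the positions of nearby components relative to the one being corrected. We ask how closely a single estimator can approach the best correction of this kind when nothing is assumed about the mean vector.

For $n$ independent normal components of unit variance and neighbourhoods of a fixed radius $w\ge1$, we show that the smallest uniform remainder in the risk per component is

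$$\exp\Big(-(1+o(1))\sqrt{2\ln n\,\ln\ln n}\Big).$$

We also treat growing radii. The logarithm of the remainder is found up to a factor $1+o(1)$ for $w=o(\ln^{1/4}n)$, and up to a constant factor from there to $w=\ln n/(\ln\ln n)^2$.

Let $X_i=\mu_i+Z_i$, $i=1,\dots,n$, with independent $Z_i\sim\mathbf N(0,1)$. A sample mean is reduced to this form by a change of scale. Put $R(\widehat\mu,\mu)=n^{-1}\mathbf E|\widehat\mu-\mu|^2$, and let $R_{\rm opt}(\mu)$ be the least risk of the estimators $(\varphi(X_1),\dots,\varphi(X_n))$.

**Remark 1.** For every $n$, we have $\inf_{\widehat\mu}\sup_\mu[R(\widehat\mu,\mu)-R_{\rm opt}(\mu)]=1$.

Indeed, the estimator $X_i$ gives the upper bound. Let $\mu_i-Ai$ be independent and uniform on $[-b,b]$. The Bayes risk does not depend on $A$ and tends to 1 as $b\to\infty$. Rounding to the nearest of $0,\mu_1,\dots,\mu_n$ shows that $R_{\rm opt}\to0$ as $A\to\infty$. Thus Theorem 6.1 of [1] needs a restriction on the spread of the means. The obstruction is known; see the remarks after Theorem 2 in [5].

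The comparison with $R_{\rm opt}$ goes back to Robbins [2]. Brown and Greenshtein [3] and Jiang and Zhang [4] attain $R_{\rm opt}$ under growth or moment conditions. For bounded random means the optimal remainder has order $n^{-1}(\ln n/\ln\ln n)^2$ [5, 6]. The best permutation-equivariant estimator is compared with $R_{\rm opt}$ in [7, 8, 9], under support or tail conditions. Sliding-window denoisers [10] compete with local rules for all signals, but their neighbours are defined by the index and not by the observed value. We know of no published result for the class introduced next.

## Local Estimation Functions

Let $w\ge1$ and $W=[-w,w]$. Denote by $\Xi_i(x)$ the multiset of the differences $X_j-x$, $j\ne i$, that lie in $W$, and put $\Xi_i=\Xi_i(X_i)$. The class $\mathfrak L_w$ consists of the estimators

$$\widehat\mu_i=X_i+\psi(\Xi_i),$$

where the *estimation function* $\psi$ is any non-random measurable function of a finite multiset. Define

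$$R_w(\mu)=\inf_{\widehat\mu\in\mathfrak L_w}R(\widehat\mu,\mu),\qquad \varepsilon_n(w)=\inf_{\widehat\mu}\sup_{\mu\in\mathbb R^n}\big[R(\widehat\mu,\mu)-R_w(\mu)\big].$$

The last infimum is over all estimators. The best $\psi$ depends on $\mu$.

**Remark 2.** The class $\mathfrak L_w$ contains the sample mean. It also contains the estimator of [1], for any bandwidth and threshold, once the kernel is cut off at $w$. It gives a gain even for widely spread populations. If the means form distant equal pairs, moving two neighbours to their midpoint has limiting risk $1-\frac12\mathbf E[Z_1^2;\,|Z_1|\le w/\sqrt2]$.

We use an integer parameter $k\to\infty$ and write $L=\ln k$, $y=L/w^2$. From Lemma 3 on, we assume $\ln w=o(L)$. The radius is called *narrow* if $y\to\infty$. Statements hold for large $k$, the constants $C,c>0$ are absolute, and the terms $o(1)$ are uniform over populations and points $x$.

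Let $\phi$ be the standard normal density. For a finite measure $\nu$, put

$$f(x)=\int\phi(u)\,\nu(x+du),\qquad f^*(x)=\int e^{u^2/4}\phi(u)\,\nu(x+du),$$

$$\pi_x(du)=\frac{\phi(u)\,\nu(x+du)}{f(x)},\qquad s(x)=\frac{f'(x)}{f(x)}=\int u\,\pi_x(du).$$

Call $x$ *regular* if $f^*(x)\le k^2f(x)$.

**LEMMA 1.** *If $x$ is regular, $0<r\le\sqrt L$ and $|t|\le\sqrt L$, then*

$$\int e^{r|u|}\pi_x(du)\le e^{3r\sqrt L},\qquad |s(x)|\le3\sqrt L,\qquad \Big|\ln\frac{f(x+t)}{f(x)}\Big|\le4|t|\sqrt L.\tag{1}$$

*Let $p(t,u)=\phi(u)e^{-t^2/2}\sum_{l\le m}(tu)^l/l!$. For any $x$ and $m\ge8eb^2$,*

$$\int\sup_{|t|\le b}|\phi(t-u)-p(t,u)|\,\nu(x+du)\le f^*(x)\,(2eb^2/m)^{m/2}.\tag{2}$$

*Proof.* With $\theta=r/\sqrt L$, we have $r|u|\le\theta u^2/4+r\sqrt L$. Jensen's inequality gives $\int e^{\theta u^2/4}d\pi_x\le k^{2\theta}$. This proves the first bound and implies $\int|u|\,d\pi_x\le3\sqrt L$. The other two bounds follow, since $f(x+t)=f(x)e^{-t^2/2}\int e^{tu}d\pi_x$.

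For (2), use $|u|^l/l!\le r^{-l}e^{r^2+u^2/4}$ with $r^2=l/2$, and sum over $l>m$. This proves Lemma 1. □

In the next two sections $\nu=\sum_j\delta_{\mu_j}$. Let $I$ be a uniformly distributed index, and write $X=X_I$, $Z=Z_I$, $\Xi=\Xi_I$, $N=|\Xi|$. The risk of $\psi$ is $\mathbf E(Z+\psi(\Xi))^2$. The density of $X$ is $f/n$, and $\int f^*=\sqrt2\,n$. Hence $X$ is irregular with probability at most $\sqrt2\,k^{-2}$.

Given $X=x$, put $u_i=\mu_i-x$. Then $I=i$ with probability $\pi_i=\phi(u_i)/f(x)$, and in that case $Z=-u_i$. The conditional law $P_{x,i}$ of $\Xi$ is that of independent points $\mathbf N(u_j,1)$, $j\ne i$, observed in $W$. Put $\lambda(x)=\int_Wf(x+t)\,dt$. Chernoff's inequality gives

$$P_{x,i}(N\ge k)\le e^{-ck}\ \text{ if }\lambda(x)<k/4,\qquad P_{x,i}(N<k)\le e^{-ck}\ \text{ if }\lambda(x)>4k.\tag{3}$$

## A Universal Estimation Function for Crowded Neighbourhoods

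We use a polynomial kernel, an idea going back to Singh [11]. Let $e_l$ be the orthonormal Legendre polynomials on $[-1,1]$, and put

$$K(t,t')=e^{(t'^2-t^2)/2}\sum_{l\le\lceil L\rceil}e_l(t)e_l(t'),\qquad \widehat f(t)=\sum_{t'\in\Xi\cap[-1,1]}K(t,t').$$

We have $|K|,|\partial_tK|\le CL^4$. The kernel reproduces $e^{-t^2/2}$ times any polynomial of degree at most $\lceil L\rceil$. Hence, by (2), for regular $x$ and $|t|\le1$,

$$\begin{aligned}\int_{-1}^1K(t,t')f(x+t')\,dt'&=f(x+t)+O(k^{-17}f(x)),\\ \int_{-1}^1\partial_tK(0,t')f(x+t')\,dt'&=f'(x)+O(k^{-17}f(x)).\end{aligned}\tag{4}$$

Let $\psi_0$ be the ratio $\widehat f'(0)/\widehat f(0)$ truncated to $[-L,L]$, with $\psi_0=0$ if $\widehat f(0)=0$.

**LEMMA 2.** *For regular $x$,*

$$e(x):=\mathbf E[(\psi_0(\Xi)-s(x))^2\mid X=x]\le k^{o(1)}\big(k^{-2}+1/f(x)\big).$$

*Proof.* The claim is trivial if $f(x)\le1$. Put $\delta_0=\widehat f(0)-f(x)$ and $\delta_1=\widehat f'(0)-f'(x)$. Considering separately $|\delta_0|\ge f(x)/2$ and its opposite, we obtain

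$$|\psi_0-s(x)|\le4L(|\delta_0|+|\delta_1|)/f(x).$$

Under $P_{x,i}$, the means of $\delta_0$ and $\delta_1$ are $O(k^{-17}f(x)+L^4)$ by (4). Their variances are at most $CL^8\int_{-1}^1f(x+t)\,dt\le k^{o(1)}f(x)$ by (1). This proves Lemma 2. □

Next we show that knowledge of the population gives almost no advantage over $\psi_0$ in a crowded neighbourhood. The mixture decomposition in the proof is the "blanket" argument of [12].

**LEMMA 3.** *If $|\psi|\le L$, then*

$$\mathbf E\big[(Z+\psi_0(\Xi))^2-(Z+\psi(\Xi))^2;\ N\ge k\big]\le k^{-1+o(1)}.$$

*Proof.* Put $g=(\psi_0-\psi)\,\mathrm{ind}(N\ge k)$. The integrand equals

$$2g(Z+s(X))+2g(\psi_0-s(X))-g^2.$$

Fix a regular $x$. Let $\mathbf E_i$ denote expectation under $P_{x,i}$, and let $h_{ij}^2=\int(\sqrt{dP_{x,i}}-\sqrt{dP_{x,j}})^2$. Since $s(x)=\sum_j\pi_ju_j$,

$$\mathbf E[g(Z+s)\mid x]=\tfrac12\sum_{i,j}\pi_i\pi_j(u_j-u_i)(\mathbf E_ig-\mathbf E_jg).$$

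Also $|\mathbf E_ig-\mathbf E_jg|^2\le2h_{ij}^2(\mathbf E_ig^2+\mathbf E_jg^2)$. By the Cauchy–Schwarz inequality, the last display is at most $(J(x)\,\mathbf E[g^2\mid x])^{1/2}$, where

$$J(x)=\sum_{i,j}\pi_i\pi_j(u_i-u_j)^2h_{ij}^2 .$$

The conditional mean of the integrand is therefore at most $2J(x)+2e(x)$.

We estimate $J(x)$. Put $A=6\sqrt L$. By regularity, the terms with $|u_i|>A$ or $|u_j|>A$ contribute at most $k^{-6}$. Divide the remaining indices into $O(A)$ groups according to the unit interval containing $u_i$. Let $f_{(i)}$ be the sum of $\phi(u_l)$ over the group of $i$.

Fix two such indices $i\ne j$, and call the points with indices $l\ne i,j$ the background. The law $P_{x,i}$ arises by adding a point $\mathbf N(u_j,1)$ to the background. Replace this normal law by its conditional version $Q_j$ on $[u_j-A,u_j+A]$, at a squared Hellinger cost $O(k^{-18})$.

Let $U$ be uniform on $[-1,1]$, and put $Q=(Q_j+U)/2$. For $l$ in the group of $j$, comparison of densities gives

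$$\mathbf N(u_l,1)\ge\beta_lQ,\qquad\beta_l=e^{-A-1}\phi(u_l).$$

So we may draw each such background point from $Q$ with probability $\beta_l$, and from a residual law otherwise. Condition on which points are drawn from $Q$, say $M$ of them, and on the values of all other background points.

Add one point with law $Q'\in\{Q_j,U\}$ to these $M$ points, and order them randomly. The density with respect to $Q^{M+1}$ is $(M+1)^{-1}\sum_a(dQ'/dQ)(t_a)$. Since $dQ'/dQ\le2$, its $\chi^2$-divergence is at most $1/(M+1)$. Moreover,

$$\mathbf E\frac1{M+1}=\int_0^1\mathbf E\,t^M\,dt\le\min\Big(1,\frac1{\mathbf EM}\Big)\le\frac{2e^{A+1}}{f_{(j)}},$$

because $\mathbf EM\ge e^{-A-1}(f_{(j)}-1)$. Thus both $P_{x,i}$ and $P_{x,j}$ are close to the law of the background with one point from $U$ added. The triangle inequality gives

$$h_{ij}^2\le Ck^{-18}+Ce^A\big(1/f_{(i)}+1/f_{(j)}\big).$$

Each group contributes $1/f(x)$ to $\sum_i\pi_i/f_{(i)}$. Hence $J(x)\le k^{o(1)}(k^{-2}+1/f(x))$.

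Since $\int\lambda=2wn$, the set $\{\lambda\ge k/4\}$ has length at most $8wn/k$. Integration over its regular points with the density $f/n$ gives $k^{-1+o(1)}$. For other values of $X$, the integrand vanishes outside an event of probability $O(k^{-2})$, by (3). As it is bounded by $4L|Z|+L^2$, these values contribute $O(L^2/k)$. The proof of Lemma 3 is complete. □

## Estimation Functions for Sparse Neighbourhoods

Let $\mathfrak S$ be the set of multisets in $W$ with fewer than $k$ points. Distances between signed measures are taken in the total variation norm. Complex Gaussian integrals, which enter the next proof, are applied to permutation mixtures in [8].

**LEMMA 4.** *There is a space $\mathcal H$ of signed measures on $\mathfrak S$, not depending on $\mu$, with the following property. For each $\mu$ there is a set $G\subset\mathbb R$ such that $\mathbf P(X\notin G,\,N<k)\le Ck^{-2}$ and the restrictions of all $P_{x,i}$, $x\in G$, to $\mathfrak S$ lie within $k^{-2}$ of $\mathcal H$. Its dimension $D$ satisfies*

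$$\ln D\le C(wL^{3/2}+L^2).$$

*For a narrow radius, $\mathcal H$ can be chosen so that*

$$\ln D\le\Big(\frac14+o(1)\Big)\frac{L^2}{\ln y}.$$

*Proof.* Divide $W$ into $\lceil w/\sqrt L\rceil$ equal intervals and put $m=\lceil30L\rceil$. For a narrow radius there is one interval, and we take $m=\lceil50L/\ln y\rceil$ instead. In both cases the last factor in (2), with $b$ the half-length of an interval, is at most $k^{-20}$. Let $V$ consist of the functions that, on the interval with centre $a$, equal $e^{-(t-a)^2/2}$ times a polynomial of degree at most $m$.

Let $G$ consist of the regular $x$ with $\lambda(x)\le4k$ and $f^*(x+a)\le k^5$ for all centres $a$. By (1), the first two conditions imply $f(x)\le k^{1+o(1)}$. The set $\{f^*>k^5\}$ has length at most $\sqrt2\,nk^{-5}$. Together with (3), this gives the required probability bound.

For $x\in G$, inequality (2) provides $p_j\in V$ such that, with $\phi_j=\phi(\cdot-u_j)$,

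$$\sum_j\sup_W|\phi_j-p_j|\le k^{-14}.\tag{5}$$

In the product defining $P_{x,i}$, give the $j$th point the signed density $p_j$ on $W$ and the mass $1-\int_Wp_j$ outside $W$. The resulting signed measure $B$ satisfies

$$\|B-P_{x,i}\|\le\prod_j\Big(1+2\int_W|\phi_j-p_j|\Big)-1\le k^{-12}.$$

On multisets of a given size, the density of $B$ is a symmetric tensor over $V$. The symmetric tensors of all orders below $k$ span a space of dimension at most $k^{\dim V}$. This proves the first bound.

Now let the radius be narrow. We first replace the intensity $g(t)=f(x+t)$ by one of finitely many functions. Put $\kappa=e^{4w\sqrt L}=k^{o(1)}$ and $\sigma=\lceil(f(x)/\kappa)^{1/2}\rceil$. By (1), $g\ge(\sigma-1)^2$ on $W$. Write $\sum_jp_j=e^{-t^2/2}\sum_{l\le m}c_lt^l$. From (1) with $r=\sqrt L/\ln y$,

$$|c_l|\le f(x)r^{-l}e^{3r\sqrt L}\le\sigma k^{1/2+o(1)}r^{-l}.$$

Round $c_l$ towards zero to a multiple of $\sigma/((m+1)w^l)$, and add $3\sigma$ to the resulting function. We obtain a function $q$ with

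$$\sigma\le q-g\le5\sigma,\qquad q\ge\max(1,\sigma^2/2).\tag{6}$$

There are at most $k$ values of $\sigma$, and $\ln(r/w)\sim\frac12\ln y$. So the logarithm of the number of functions $q$ is at most

$$L+\sum_{l\le m}\ln\big(1+k^{1/2+o(1)}(w/r)^l\big)=\Big(\frac14+o(1)\Big)\frac{L^2}{\ln y}.$$

It remains to approximate all $B$ with a given $q$ by a space whose dimension has logarithm $o(L^2/\ln y)$. Let $\Pi$ be the Poisson law on $W$ with intensity $q$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the scalar product and norm of $L^2(q\,dt)$. For bounded $h$, put

$$\mathcal E_h(\xi)=e^{-\int hq}\prod_{t\in\xi}(1+h(t)).$$

For real $h,h'$, the Poisson generating functional gives $\int\mathcal E_h\mathcal E_{h'}\,d\Pi=e^{\langle h,h'\rangle}$. Also

$$\Gamma(h):=\int\mathcal E_h\,dB=e^{-\int hq}\prod_{j\ne i}\Big(1+\int hp_j\Big).$$

Put $\gamma=\mathbf P(|Z|>w)=k^{-o(1)}$. For complex $h$, the Cauchy–Schwarz inequality and $g\le q$ give $\sum_j|\int_Wh\phi_j|^2\le(1-\gamma)\|h\|_q^2$. By (5), the same holds for $p_j$ with $\gamma/2$ in place of $\gamma$. By (6), $\int(q-\sum_{j\ne i}p_j)^2/q\le144w$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$ for complex $z$, we conclude that

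$$|\Gamma(h)|^2\le\exp\big(24\sqrt w\,\|h\|_q+(1-\gamma/2)\|h\|_q^2\big)\le\exp\big(Cw/\gamma+(1-\gamma/4)\|h\|_q^2\big).$$

The value $\Gamma(h)$ depends only on the projection of $h$ on the span of $1$ and $V/q$. Take a real orthonormal basis $h_a$ of this span, which has at most $m+2$ elements. Expand $\Gamma(\sum z_ah_a)=\sum_\alpha b_\alpha z^\alpha$. Integrate the last bound, at the point $\sqrt{1+\gamma/8}\,z$, against the standard complex normal law. This yields

$$\sum_\alpha\alpha!\,b_\alpha^2(1+\gamma/8)^{|\alpha|}\le e^{Cw/\gamma}(8/\gamma)^{m+2}=\exp(k^{o(1)}).\tag{7}$$

Let $C_\alpha=\partial_z^\alpha\mathcal E_{\sum z_ah_a}|_{z=0}$. The Poisson identity shows that the $C_\alpha$ are orthogonal in $L^2(\Pi)$ with squared norms $\alpha!$, and that $\int C_\alpha\mathcal E_h\,d\Pi=\prod_a\langle h_a,h\rangle^{\alpha_a}$. Hence $B$ and $(\sum b_\alpha C_\alpha)\Pi$ have the same generating functional, and they coincide.

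By (7), there is $m_1=k^{o(1)}$ such that the terms with $|\alpha|>m_1$ have total $L^2(\Pi)$-norm at most $k^{-3}$. The remaining terms lie in a space depending only on $q$, of dimension at most $(m_1+1)^{m+2}=\exp(o(L^2/\ln y))$. The proof of Lemma 4 is complete. □

We now choose an estimation function from the data, using a difference version of Stein's identity [13].

**LEMMA 5.** *There is an estimator $\widehat\mu$, commuting with common shifts and permutations of the components, such that for all $\mu\in\mathbb R^n$,*

$$R(\widehat\mu,\mu)\le R_w(\mu)+k^{-1+o(1)}+k^{2+o(1)}\sqrt{D/n}.$$

*Proof.* Truncating an estimation function to $[-L,L]$ increases its risk by at most $\mathbf E(|Z|-L)_+^2\le1/k$. For functions $|\psi|\le L$ vanishing outside $\mathfrak S$, put

$$Q_\mu(\psi)=\mathbf E[2Z\psi(\Xi)+\psi^2(\Xi)].$$

This functional is determined by the restrictions to $\mathfrak S$ of the two measures $\mathbf E\,P_{X,I}$ and $\mathbf E\,[ZP_{X,I}]$. Both have norm at most 1. By Lemma 4, both lie within $C/k$ of $\mathcal H$: the distance to a subspace is a seminorm, and $\mathbf E[|Z|;X\notin G,N<k]\le C/k$.

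A ball of radius 2 in $\mathcal H$ is covered by $(5k)^D$ balls of radius $1/k$. So the populations split into at most $(5k)^{2D}$ classes, within each of which $Q_\mu$ varies by at most $CL^2/k$. Choose a near-minimizer for one population in each class. We obtain a family $\Psi$, independent of $\mu$, with

$$|\Psi|\le(5k)^{2D},\qquad\min_\Psi Q_\mu\le\inf Q_\mu+CL^2/k.$$

Let $\widehat\psi$ minimize over $\Psi$ the statistic

$$\widehat Q(\psi)=\frac1n\sum_i\Big\{2k\big[\psi(\Xi_i(X_i+1/k))-\psi(\Xi_i)\big]+\psi^2(\Xi_i)\Big\}.$$

Set $\widehat\mu_i=X_i+\psi_0(\Xi_i)$ if $|\Xi_i|\ge k$, and $\widehat\mu_i=X_i+\widehat\psi(\Xi_i)$ otherwise.

We have $\mathbf E\,\psi(\Xi_i(X_i+t))=\mathbf E\,e^{tZ_i-t^2/2}\psi(\Xi_i)$, and $\mathbf E[(e^{tZ-t^2/2}-1)/t-Z]^2\le t^2$ for $0<t\le1$. Thus $|\mathbf E\widehat Q-Q_\mu|\le2L/k$. Define also

$$\widetilde Q(\psi)=n^{-1}\sum_i\big[2\bar Z_i\psi(\Xi_i)+\psi^2(\Xi_i)\big],$$

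where $\bar Z_i$ is $Z_i$ truncated to $[-L,L]$. The truncation costs at most $1/k$ in expectation, even for a random $\psi\in\Psi$.

For $t\in\{0,1/k\}$, an interval of length $w/2$ contains at most $k$ points $X_i$ with $\Xi_i(X_i+t)\in\mathfrak S$, because each such point sees all other points of the interval. Changing one observation affects only points within $2w$ of its old or new value. It therefore changes at most $Ck$ summands of $\widehat Q$ or $\widetilde Q$, each by at most $CkL$.

By McDiarmid's bounded differences inequality, both statistics are subgaussian about their means with variance factor $Ck^4L^2/n$. Hence

$$\mathbf E\max_\Psi|\widehat Q-Q_\mu|+\mathbf E\max_\Psi|\widetilde Q-Q_\mu|\le CL/k+Ck^2L\sqrt{DL/n}.$$

It follows that $\mathbf E\widetilde Q(\widehat\psi)$ exceeds $\inf Q_\mu$ by no more than the stated remainder. This handles the part of the risk with $N<k$, and Lemma 3 handles the rest. This proves Lemma 5. □

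## Least Favourable Populations

We construct populations in which a neighbourhood reveals its own position to anyone who knows the population. Assume $k=n^{o(1)}$, and put

$$T=n/k,\qquad\ell=we^{\sqrt L},\qquad\tau=\ell^{-2},\qquad\Delta=2w+L,\qquad\rho=L^5/\sqrt k.$$

We use one of two choices of parameters, the first only for a narrow radius:

- **(A)** $d=\lfloor L/\ln y\rfloor$, $\ h=d^{-1/2}$, $\ H=L^2/(4\ln y)$;
- **(B)** $d=\lfloor2w\sqrt L/\pi\rfloor$, $\ h=2w/d$, $\ H=2wL^{3/2}/(3\pi)$.

In both cases $L^{-1/2}\le h\le1$. Let $\zeta_a$ be independent and uniform on $[0,\tau]$, and let $\{\cdot\}$ denote the fractional part. Define

$$\nu(d\theta)=e^{\{\theta/\ell\}}\,\mathrm{ind}(0\le\theta\le T)\,d\theta+\sum_{0\le ah\le T}\zeta_a\delta_{ah}(d\theta).$$

Its mass $|\nu|$ lies between $T$ and $3T$. Given $\nu$, draw the $\mu_i$ independently from $\nu/|\nu|$. Then the $X_i$ are independent with density $f/|\nu|$, and the posterior mean of $\mu_i$ is $X_i+s(X_i)$. For every estimator, even one depending on $\nu$,

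$$\mathbf E(\widehat\mu_i-\mu_i)^2=\mathbf E(Z_i+s(X_i))^2+\mathbf E(\widehat\mu_i-X_i-s(X_i))^2.\tag{8}$$

Everywhere, $f\le3$ and $f^*,|f'|,|f''|\le C$. Put $\mathfrak D=[\Delta,T-\Delta]$. On $\mathfrak D+W$ we have $f\ge1/2$, so these points are regular.

Call $x\in\mathfrak D$ *inner* if its distance from $\ell\mathbb Z\cup\{T\}$ exceeds $2\Delta$. The other points make up a fraction $O(Le^{-\sqrt L})$ of $\mathfrak D$. Within $\Delta$ of an inner point, $f(x)$ and its first two derivatives differ from those of $e^{\{x/\ell\}+1/(2\ell^2)}$ by $O(\tau\sqrt L)$. There, consequently,

$$f'\ge1/(2\ell),\qquad|s|\le1/2,\qquad|s'|\le C\tau\sqrt L.\tag{9}$$

Put $t_b=-w+2bw/d$ for $0\le b<d$. Consider, in the maximum norm, the vector

$$\Phi(x)=\big(f(x),f'(x),f(x+t_0),\dots,f(x+t_{d-1})\big).$$

**LEMMA 6.** *If $x,x'\in\mathfrak D$ and $|x-x'|>\Delta$, then*

$$\mathbf P(\|\Phi(x)-\Phi(x')\|\le3\rho)\le e^{-(1-o(1))H}.$$

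*Proof.* Take $d$ consecutive atoms $x+u_b$, where $u_b=u_0+bh$ and $-w\le u_0<-w+h$. Condition on the weights of all other atoms. The chosen atoms contribute less than $\rho$ to $f$ on $x'+W$.

Let $\zeta$ be the vector of their weights and $M=(\phi(t_a-u_b))_{a,b}$. The event forces $M\zeta$ into a fixed cube of side $8\rho$. Its probability is therefore at most $(8\rho/\tau)^d/\det M$, and $8\rho/\tau=k^{-1/2+o(1)}$. Vandermonde's formula gives

$$\det M=\prod_{b<d}\Big[\phi(t_b-u_b)\prod_{j=1}^b(1-e^{-j\alpha})\Big],\qquad\alpha=2wh/d.$$

In case (A), we have $|t_b-u_b|\le2\sqrt d$ and $1-e^{-j\alpha}\ge(j/d)\,w/\sqrt d$. Since $b!/d^b\ge e^{-d}$, it follows that $\det M\ge e^{-Cd^2}y^{-d^2/4}$. Finally,

$$(\tfrac12-o(1))dL-\tfrac14d^2\ln y-Cd^2=(1-o(1))H.$$

In case (B), we have $|t_b-u_b|\le1$ and $\alpha=h^2\ge\pi^2/L$. Comparison with an integral gives $-\sum_{j\ge1}\ln(1-e^{-j\alpha})\le\pi^2/(6\alpha)\le L/6$. Hence $\det M\ge e^{-Cd-dL/6}$, and $(\frac13-o(1))dL=(1-o(1))H$. This proves Lemma 6. □

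**LEMMA 7.** *If $H\ge(1+\eta)\ln n$ for a fixed $\eta>0$, there is an estimation function $\psi_\nu$, depending on $\nu$, such that*

$$\mathbf E(\psi_\nu(\Xi_1)-s(X_1))^2=o(1/k).$$

*Proof.* Let $X_1=x\in\mathfrak D$. Apply the kernel $K$ on intervals of length 2 contained in $W$, and multiply by $|\nu|/(n-1)$. This gives an estimator $\widehat\Phi$ of $\Phi(x)$ based on $\Xi_1$.

By (4), each coordinate has bias $O(k^{-17})$. Its summands are $O(L^4/k)$, and its variance is $O(L^8/k)$. Bernstein's inequality gives $\|\widehat\Phi-\Phi(x)\|\le\rho$ with probability at least $1-k^{-2}$.

Let $\widehat x$ minimize $\|\widehat\Phi-\Phi(\cdot)\|$ over the grid $\mathfrak D\cap k^{-1}\mathbb Z$, and put $\psi_\nu=s(\widehat x)$. This function is bounded by $C$. On the event just described, $\|\Phi(\widehat x)-\Phi(x)\|\le3\rho$, and hence $|s(\widehat x)-s(x)|\le C\rho$.

The grid has at most $n+1$ points, and the density of $X_1$ is at most $3/T$. By Lemma 6, the probability that this event holds with $|\widehat x-x|>\Delta$ is at most $n^{-\eta/2}$. If instead $|\widehat x-x|\le\Delta$ and $x$ is inner, then (9) gives $|\widehat x-x|\le6\ell\rho$. In that case $|s(\widehat x)-s(x)|\le C\sqrt L\,\rho/\ell$.

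Finally, $\mathbf P(X_1\notin\mathfrak D)\le C\Delta/T$ and $\mathbf Es^4(X_1)\le\mathbf EZ_1^4=3$. The required expectation is therefore at most

$$C\rho^2\big(Le^{-\sqrt L}+L/\ell^2+n^{-\eta/2}\big)+Ck^{-2}+C\sqrt{\Delta/T}=o(1/k).$$

This proves Lemma 7. □

**LEMMA 8.** *For every estimator not depending on $\nu$ and every $i$,*

$$\mathbf E(\widehat\mu_i-X_i-s(X_i))^2\ge c/k.$$

*Proof.* The inner points have total length at least $T/2$, and on them $f/|\nu|\ge1/(6T)$. So it suffices to bound from below the error of estimating $s(x)$ from the other $n-1$ observations, at a fixed inner $x$.

Choose an atom with $v=ah-x\in[1,2]$, and fix all other weights. By (9),

$$\partial s(x)/\partial\zeta_a=\phi(v)(v-s(x))/f(x)\ge c.$$

Increasing $\zeta_a$ by $k^{-1/2}$ thus changes $s(x)$ by at least $ck^{-1/2}$. It mixes the density $f/|\nu|$ with $\phi(\cdot-ah)$, the latter having weight $\beta\le k^{-1/2}/|\nu|$.

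The continuous part of $\nu$ ensures that $f\ge\phi(\cdot-ah)$. So the $\chi^2$-divergence for one observation is at most $\beta^2|\nu|\le1/n$, and for $n-1$ observations it is at most $e-1$. By Le Cam's two-point inequality, the two mean squared errors sum to at least $c/k$. Averaging over $\zeta_a\in[0,\tau/2]$ proves Lemma 8. □

## The Unimprovable Remainder

**THEOREM.** *Let $n\to\infty$ and $1\le w=w(n)\le\ln n/(\ln\ln n)^2$.*

*1. If $w^4=o(\ln n)$, then*

$$\ln\frac1{\varepsilon_n(w)}=(1+o(1))\sqrt{2\ln n\;\ln\frac{\ln n}{w^4}}.$$

*2. If $w^4\ge c_0\ln n$ for a constant $c_0>0$, then for some $c_1=c_1(c_0)>0$ and all large $n$,*

$$c_1\Big(\frac{\ln n}w\Big)^{2/3}\le\ln\frac1{\varepsilon_n(w)}\le(1+o(1))\Big(\frac{3\pi\ln n}{2w}\Big)^{2/3}.$$

*The upper bounds on $\varepsilon_n(w)$ are attained by the estimator of Lemma 5 with a suitable $k$.*

*Proof.* For each $\nu$ and $\mu$, the risk of $\psi_\nu$ is at least $R_w(\mu)$. Average over the populations of the preceding section, and apply (8) and Lemmas 7 and 8. We obtain

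$$\varepsilon_n(w)\ge c/k\quad\text{whenever}\quad k=n^{o(1)},\ \ H\ge(1+\eta)\ln n.\tag{10}$$

For part 1, put $Y=w^{-4}\ln n$ and take $L\sim\theta\sqrt{2\ln n\ln Y}$ with a fixed $\theta>0$. Then $k=n^{o(1)}$ and $\ln y\sim\frac12\ln Y\to\infty$. Thus the radius is narrow and

$$L^2/(4\ln y)\sim\theta^2\ln n.$$

If $\theta<1$, Lemma 4 gives $D\le n^{\theta^2+o(1)}$, and Lemma 5 gives $\varepsilon_n(w)\le k^{-1+o(1)}$. If $\theta>1$, then (10) applies with choice (A). Let $\theta\to1$.

For part 2, take $L\sim\theta(\ln n/w)^{2/3}$. The restrictions on $w$ give $\ln w=o(L)$ and $k=n^{o(1)}$. They also give

$$wL^{3/2}+L^2\le(\theta^{3/2}+\theta^2c_0^{-1/3}+o(1))\ln n.$$

For small $\theta$, Lemma 4 yields $D\le\sqrt n$, and Lemma 5 applies as before. For $\theta>(3\pi/2)^{2/3}$, (10) applies with choice (B). The proof of the theorem is complete. □

**Corollary.** Under the conditions of the theorem, the estimator of Lemma 5 ε-dominates $\mathfrak L_w$ uniformly over all $\mu\in\mathbb R^n$. If, in addition, the means are covered by $S=o(n)$ unit intervals, located anywhere, then $R(\widehat\mu,\mu)\le R_{\rm opt}(\mu)+o(1)$.

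To prove the second assertion, apply Lemma 2 with $k=\lceil n/S\rceil$. With probability $1-O(k^{-2})$, the point $X$ is regular and lies within $L$ of some mean. The set of such points has length at most $(2L+1)S$. Since $\mathbf Es^4(X)\le3$, we obtain $\mathbf E(\psi_0(\Xi)-s(X))^2\le k^{-1+o(1)}$. As $R_{\rm opt}=\mathbf E(Z+s(X))^2\le1$, Minkowski's inequality gives $R_w\le R_{\rm opt}+o(1)$.

Thus one estimator attains the component-wise optimum for concentrated populations and keeps a guarantee for all others. For a fixed radius, its uniform remainder decreases faster than any power of $1/\ln n$, and no estimator makes it decrease as a power of $1/n$.

We have not determined the constant in part 2, although we expect the right-hand side to be exact when $w^4/\ln n\to\infty$. The family $\Psi$ is obtained by a covering argument, and we make no claim that the estimator can be computed efficiently.
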